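# A Short Proof that Calibrated Learning Leads to Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster and Vohra (1997) proved that the empirical distribution of play in a repeated game approaches the set of correlated equilibria whenever:

1. every player's forecasts of the opposition are calibrated, and
2. every player answers those forecasts with a fixed best reply function.

We prove this in a few lines, without conditional distributions, regrets or estimates on payoffs. Replacing what a player saw by what she forecast gives a distribution that meets her equilibrium constraints exactly, and calibration says that the replacement changes nothing in the limit. We also give elementary proofs of their two companion theorems: the converse, which we extend to a characterization valid in every game, and the existence of calibrated forecasts.

## 1 Introduction

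Why should players who have no mediator behave as though they were obeying one? Foster and Vohra (1997) gave an answer in terms of learning. It is enough that each player optimize against forecasts that pass the calibration test of Dawid (1982). The frequencies of play then approach the set of correlated equilibria (CE) of Aumann (1974).

Their proof conditions on each strategy of a player. It sets aside strategies of vanishing frequency, passes to the limit in a ratio, and places that limit in a convex set of beliefs. The shortest later proofs we know go through regret instead. Kleinberg, Paes Leme, Schneider and Teng (2023), Haghtalab, Podimata and Yang (2023), and Noarov, Ramalingam, Roth and Xie (2023) bound a player's swap regret by her forecast error times a constant that depends on the payoffs. One then shows, as in Hart and Mas-Colell (2000), that vanishing regret forces convergence to the set of CE.

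In this note we dispense with both the conditioning and the regret bound. What remains is a comparison of two arrays of numbers. The gain over the original proof is considerable. The gain over the regret proof, which is already short, is modest: one estimate disappears, and we claim no new mechanism. In fact, both arrays can be found inside Foster and Vohra's calculation. Our observation is that nothing else in that calculation is needed.

Section 2 fixes notation. Section 3 proves the main theorem (Theorem 1) directly from the definitions, and then takes up the converse and the existence of calibrated forecasts. Section 4 describes a forecasting scheme, which the appendix analyzes. The postscript records the sources of the ideas.

## 2 Notation and Definitions

Player $i=1,2$ has a finite strategy set $S(i)$ and a payoff function $u_i(x,y)$, where $x\in S(1)$ and $y\in S(2)$.

**Definition:** *A distribution $D$ on $S(1)\times S(2)$ is a correlated equilibrium if*

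$$\sum_y D(x,y)\,[u_1(x,y)-u_1(x',y)]\ge 0\quad\text{for all }x,x'\in S(1),\tag{1}$$

$$\sum_x D(x,y)\,[u_2(x,y)-u_2(x,y')]\ge 0\quad\text{for all }y,y'\in S(2).\tag{2}$$

Equivalently, no player gains by applying a map $\Phi:S(i)\to S(i)$ to her recommended strategy. Each inequality above is the case of a map that moves one strategy, and the case of a general map is a sum of these. Write $\pi$ for the set of CE. It is closed.

In round $s$, player 1 forms a forecast, which is a probability vector $p$ on $S(2)$, and plays $R_1(p)$. Here $R_1$ is a *best reply function*, meaning that

$$R_1(p)=x\quad\Longrightarrow\quad\sum_y p_y\,[u_1(x,y)-u_1(x',y)]\ge0\quad\text{for all }x'.\tag{3}$$

The function is the same in every round. This is Foster and Vohra's assumption that ties are broken by a stationary, deterministic rule.

Among the first $t$ rounds, let $N(p,t)$ count those with forecast $p$. Let $\rho(p,y,t)$ be the share of these in which player 2 played $y$. Sums over $p$ run over the finitely many forecasts used so far.

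**Definition:** *Player 1 is calibrated if her score*

$$C_t=\sum_p\sum_y\frac{N(p,t)}{t}\,|\rho(p,y,t)-p_y|$$

*tends to zero.*

The definitions for player 2 are symmetric. Finally, $D_t(x,y)$ is the share of the first $t$ rounds in which $(x,y)$ was played.

## 3 Calibration and Correlated Equilibrium

**Theorem 1 (Foster and Vohra 1997)** *If both players are calibrated and use best reply functions, then*

$$\min_{D\in\pi}\ \max_{x,y}\,|D_t(x,y)-D(x,y)|\longrightarrow 0 .$$

**Proof:** Sort the rounds by player 1's forecast, and define $F_t$ by putting each forecast in place of the observed frequencies:

$$D_t(x,y)=\sum_{p:\,R_1(p)=x}\frac{N(p,t)}{t}\,\rho(p,y,t),\qquad F_t(x,y)=\sum_{p:\,R_1(p)=x}\frac{N(p,t)}{t}\,p_y .$$

By (3), every $F_t$ satisfies (1). By the triangle inequality, $|D_t(x,y)-F_t(x,y)|\le C_t\to0$. So every limit point of $D_t$ satisfies (1), and by symmetry (2). A sequence in a compact set approaches the set of its limit points, and these all lie in $\pi$. □

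For more than two players, let $y$ stand for the strategies of all the opponents and apply the same argument to each player. The proof also works along any subsequence of times on which all the scores tend to zero.

The distance from $D_t$ to either player's constraints is at most that player's score, whatever the payoffs. One might hope for a similar bound on the distance to $\pi$, which would remove the last sentence of the proof. The following game, with $0<\delta<1$, shows that there is none.

**Small Scores Far from Equilibrium**

| | 1 | 2 |
|---|---|---|
| A | $\delta,\ -1$ | $\delta-1,\ 0$ |
| B | $0,\ 1$ | $0,\ 0$ |

Here (1) and (2) read

$$\delta D(A,1)\ge(1-\delta)D(A,2)\ge(1-\delta)D(B,2)\ge\delta D(B,1)\ge\delta D(A,1).$$

Every CE therefore has $D(B,1)=D(A,1)\le 1/2$. Let player 1 always forecast $(1-\delta,\delta)$ and play B, while player 2 always forecasts B and plays 1. Both are best replying, and their scores are $2\delta$ and $0$. Yet $D_t(B,1)=1$, so $D_t$ is at distance at least $1/2$ from $\pi$, however small $\delta$ is.

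Which equilibria can be reached by calibrated learning?

**Definition:** *Let $\lambda$ be the set of distributions $D$ for which there are best reply functions and deterministic forecasting rules such that, along the resulting play, both players are calibrated and $D_t\to D$.*

To check calibration, we use a quantity that can be estimated piece by piece. Let $X_s$ be the unit vector marking player 2's move in round $s$, and let $\|\cdot\|$ be the Euclidean norm. The *gap* of a finite set $I$ of rounds is

$$G(I)=\sum_p\Big\|\sum_{s\in I\text{ with forecast }p}(X_s-p)\Big\|.$$

For disjoint $I$ and $J$, the triangle and Cauchy–Schwarz inequalities give

$$G(I\cup J)\le G(I)+G(J),\qquad G(I)\le2|I|,\qquad C_t\le\sqrt{|S(2)|}\ \frac{G(\{1,\dots,t\})}{t}.\tag{4}$$

Let $M(x)$ be the convex set of forecasts to which $x$ is a best reply. Call two distinct strategies $x,x'$ of the same player *rivals* if $M(x)$ and $M(x')$ are the same single point. A distribution *uses* a strategy if it gives that strategy positive marginal probability.

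**Theorem 2** *In every game, $\lambda$ consists of the correlated equilibria that use no pair of rivals. For Lebesgue almost every choice of payoffs there are no rivals, and so $\lambda=\pi$.*

The conclusion that $\lambda=\pi$ almost everywhere is Foster and Vohra's Theorem 2.

**Proof:** A member of $\lambda$ is a CE by Theorem 1. It uses no pair of rivals, since a best reply function takes only one value at their common point.

Conversely, let $D$ be a CE that uses no pair of rivals. For each $x$ it uses, the conditional distribution $d^x=D(\cdot\mid x)$ lies in $M(x)$ by (1). Choose forecasts $p^{x,k}\in M(x)$, $k=1,2,\dots$, that tend to $d^x$, with no forecast assigned to two different strategies. To do so, begin with the strategies for which $M(x)$ is a point. These points are distinct by hypothesis. Then treat the other strategies in turn. For each of them, convexity gives uncountably many points of $M(x)$ in every neighborhood of $d^x$, and only countably many have been taken.

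Set $R_1(p^{x,k})=x$, and let $R_1$ be any best reply elsewhere. Construct forecasts $q^{y,k}$ and a function $R_2$ for player 2 in the same way.

Play proceeds in stages. Stage $k$ goes through the pairs $(x,y)$ in a fixed order and gives $\lfloor kD(x,y)\rfloor$ rounds to each. In those rounds the forecasts are $p^{x,k}$ and $q^{y,k}$, so $(x,y)$ is played. The rounds of stage $k$ with forecast $p^{x,k}$ have

$$\sum_s(X_s-p^{x,k})=k\Big(\sum_yD(x,y)\Big)(d^x-p^{x,k})+O(1)=o(k).$$

Hence stage $k$ has gap $o(k)$. If round $t$ falls in stage $K$, then $t=K^2/2+O(K)$, and $(x,y)$ has been played $D(x,y)K^2/2+O(K)$ times. By (4), the total gap is $o(K^2)$, the unfinished stage contributing $O(K)$. Thus $D_t\to D$ and $C_t\to0$. The same holds for player 2's score, so $D\in\lambda$.

Finally, if $x\in S(1)$ has a rival, then

$$v(x)=\max_p\ \min_{x'\ne x}\ \sum_y p_y\,[u_1(x,y)-u_1(x',y)]$$

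equals zero. Now $v(x)$ is continuous in the payoffs, and adding $c$ to all the payoffs $u_1(x,\cdot)$ adds $c$ to $v(x)$. The closed set of games with $v(x)=0$ therefore meets each line in this direction once, and is null by Fubini's theorem. Take the union over the strategies of both players. □

The forecasts just constructed are calibrated because the opponent follows the schedule. No deterministic rule is calibrated against every opponent (Oakes 1985), but a randomized rule can be. The opponent may know the rule and the entire past. He moves without seeing the random draw of the current round.

**Theorem 3 (Foster and Vohra 1997, 1998)** *Player 1 has a randomized forecasting rule under which $C_t\to0$ in probability, whatever rule player 2 follows.*

The rule is given in Section 4 and the proof in the appendix.

**Corollary** *If both players forecast by this rule, with independent draws, and use best reply functions, then the distance from $D_t$ to $\pi$ tends to zero in probability.*

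**Proof:** Every subsequence of times has a further subsequence on which both scores tend to zero almost surely. By the proof of Theorem 1, so does the distance to $\pi$. This is equivalent to convergence in probability. □

## 4 Fictitious Play with a Random Memory

Fictitious play forecasts the average of the opponent's whole past. Foster and Vohra show, using the game of Shapley (1964), that it can fail to converge to a CE. The failure disappears if the player averages over a stretch of the past whose length is suitably random.

Fix an integer $L\ge2$ and put $T_L=L^{L+2}$. For $k=1,\dots,L+1$, cut a period of $T_L$ rounds into consecutive *blocks of level $k$*, each of length $L^{k+1}$. Level $L+1$ is the whole period. Every other block is one of $L$ *children* of a *parent* block one level up.

**Definition:** *An $L$-run forecasts for $T_L$ rounds as follows. In round $s$, draw a fresh level $K_s$ uniformly from $\{1,\dots,L\}$ and find the block of that level containing $s$. Forecast the opponent's empirical distribution over the preceding block of that level. If the run has no preceding block, forecast the uniform distribution.*

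The rule for Theorem 3 performs $T_{L+1}$ successive $L$-runs, for $L=2,3,\dots$ in turn. It needs no grid of forecasts and solves no equations.

## Postscript

In Theorem 1, the splitting of $D_t$ into a forecast term and an error term is Foster and Vohra's. The closest later argument is that of Noarov et al. (2023, Section 4.1), who exchange outcomes for forecasts inside a comparison of payoffs. Making the exchange in the distribution itself removes the need to estimate its cost. The view of calibration as closeness between the real joint distribution and one generated by the forecasts is developed by Gopalan and Hu (2025). Phade and Anantharam (2018) extend Theorem 1 to prospect theory, and they too describe the limit set as an intersection of convex sets, one for each player.

In Theorem 2, the idea of forecasting perturbed conditional distributions is also Foster and Vohra's. To our recollection, Phade and Anantharam prove a converse under the related hypothesis that best reply sets have no isolated points. The explicit schedule and the translation of payoffs replace the two probabilistic arguments of the original proof. We have not seen the exact description of $\lambda$ elsewhere.

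Theorem 3 has many proofs. Hart (2023) uses the minimax theorem, and Mannor and Stoltz (2010) use approachability. Ours uses neither, though we do not claim that it is shorter than Hart's. Mixing forecasts over nested time scales is due to Peng (2025) and to Fishelson, Golowich, Mohri and Schneider (2025), who build on Dagan et al. (2024) and Peng and Rubinstein (2024). Predicting a block from its predecessor at a random scale, and the variance argument behind it, come from Drucker (2013) and Qiao and Valiant (2019). Section 4 combines these two ideas. Fishelson and Mohri (2026) obtain much better rates from another explicit averaging rule, which they analyze through the discrete Hilbert transform.

## Appendix

We first bound the gap of one run and then join the runs together.

**Lemma 1** *Against any opponent, an $L$-run has expected gap at most $5T_L/\sqrt L$.*

**Proof:** Write $T=T_L$, and let $a_B$ be the average of $X_s$ over a block $B$. Sums over $B$ below range over levels $1,\dots,L$, so that $\sum_B|B|=LT$. For such a block, let $k(B)$ be its level and $f_B$ the forecast made in those rounds $s\in B$ with $K_s=k(B)$. These sets of rounds partition the run. By (4), the gap $G$ of the run satisfies

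$$G\le\sum_B\Big\|\sum_{s\in B}\mathbf 1_{K_s=k(B)}(X_s-f_B)\Big\|\le\frac1L\sum_B|B|\,\|a_B-f_B\|+\sum_B\|Z_B\|,\tag{5}$$

where

$$Z_B=\sum_{s\in B}\Big(\mathbf 1_{K_s=k(B)}-\frac1L\Big)(X_s-f_B).$$

The forecast $f_B$ is known before $B$ begins, and $K_s$ is independent of the past together with $X_s$. So the terms of $Z_B$ are orthogonal in expectation, and each has second moment at most $2/L$. Since $|B|\ge L^2$,

$$E\|Z_B\|\le\sqrt{2|B|/L}\le\sqrt2\,|B|\,L^{-3/2}.$$

The last sum in (5) thus has expectation at most $\sqrt2\,T/\sqrt L$.

The other sum can be bounded for every sequence of moves. Write $B^+$ for the parent of $B$. The average over a parent $P$ is the mean of its children's averages, so

$$\sum_{B:\,B^+=P}|B|\,\|a_B-a_P\|^2=\sum_{B:\,B^+=P}|B|\,\|a_B\|^2-|P|\,\|a_P\|^2 .$$

Add this over all parents. The right side telescopes, and its surviving positive terms are those of level 1, which total at most $T$. By Cauchy–Schwarz,

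$$\sum_B|B|\,\|a_B-a_{B^+}\|\le\sqrt{LT}\,\sqrt T=T\sqrt L .$$

If $B$ is not a first child, then $f_B=a_{B'}$, where the preceding block $B'$ has the same length and the same parent. In that case

$$\|a_B-f_B\|\le\|a_B-a_{B^+}\|+\|a_{B'}-a_{B^+}\|.$$

Each block serves as $B'$ at most once. The first children have total length $T$, and for them $\|a_B-f_B\|\le\sqrt2$. Hence

$$\sum_B|B|\,\|a_B-f_B\|\le2T\sqrt L+\sqrt2\,T.$$

Substituting in (5) gives $E\,G\le(2+2\sqrt2)\,T/\sqrt L\le5T/\sqrt L$. □

**Proof of Theorem 3:** Let $L(s)$ be the parameter of the run containing round $s$. It is deterministic and tends to infinity. Apply Lemma 1 to each completed run, conditionally on the history before it, and apply (4) to the unfinished run. This gives

$$\frac{E\,G(\{1,\dots,t\})}{t}\le\frac1t\sum_{s=1}^t\frac5{\sqrt{L(s)}}+\frac{2\,T_{L(t)}}{t}.$$

The first term is the average of a sequence tending to zero. For the second, when $L(t)=L\ge3$ the rule has completed $T_L$ runs of length $T_{L-1}$, so $T_L/t\le1/T_{L-1}$. Both terms therefore vanish. By (4), $E\,C_t\to0$, uniformly over the rules of player 2, and Markov's inequality completes the proof. □
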